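\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Cyclic Executions from Arbitrary Start Times:\\
Lock-Free Retry Loops with Constant Work and No Hardware Conflict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies lock-free retry loops in the conflict-based model of
Atalar, Renaud-Goud and Tsigas, in the absence of hardware conflicts. In
this model, $P$ threads alternate between a parallel section of size $p$
and a retry loop whose retries have size $1$. Its authors showed, for
non-integer $p$, that a cyclic execution returns to a cyclic state after
one thread joins it. This gives periodicity when the threads start
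sufficiently far apart.

We prove that the execution becomes cyclic for all start times and all
$p>0$. The limiting number of failures per operation is $P-M$, where $M$
is the largest number of threads that are ever in the parallel section
together. The successes repeat at most $(P-1)\lceil 1/r\rceil+1$ time units
after the last start, where $r=p+1-\lceil p\rceil$. As a function of $r$
and $P\ge4$, this bound is optimal up to an additive constant.

We also show that start times spread over $D$ time units lead to at most
$\sqrt D+1$ wasted retries per operation in the limit. We determine the
exact worst-case throughput when the parallel sections vary arbitrarily
in $[0,p]$, for $p\ge1$. Finally, we extend convergence to every cyclic
sequence of constant-size retry loops and parallel sections with separate
access points.
\end{abstract}

\section{Introduction}

An operation on a lock-free data structure typically reads an access
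point, prepares an update, and tries to install it with a
\emph{Compare-And-Swap} (CAS), starting over if another thread was faster.
The progress guarantee of such a retry loop says little about how often
a thread fails, and hence about the throughput. Both depend on how the
threads are synchronized.

Atalar, Renaud-Goud and Tsigas~\cite{ART15} analyze this synchronization
when retries and parallel sections have constant sizes. Their throughput
bounds are proved for \emph{$(f,P)$-cyclic executions}, in which $P$
threads succeed in turn, each after exactly $f$ failures. The link with
other executions is their Theorem~2: if the size of the parallel section
is not a multiple of the size of a retry, then adding one thread to an
$(f,P-1)$-cyclic execution eventually gives an $(f,P)$-cyclic or an
$(f+1,P)$-cyclic execution. To iterate this statement, each thread has to
wait until the previous ones have settled. Threads that leave a barrier
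together, or that arrive during a transient state, are not covered, and
the statement gives no bound on the length of the transient.

We remove these restrictions. Take a retry as the unit of time, and let
$p>0$ be the size of the parallel section. As in the theorem above, we
consider logical conflicts only, and simultaneous events are ordered by
thread number. Our main result, Theorem~\ref{th:main}, states that
\emph{every} execution becomes $(f,P)$-cyclic. It identifies $f$ and
bounds the time after which the successes repeat. Counted from the last
start, this time is at most $(P-1)\lceil1/r\rceil+1$, where
$r=p+1-\lceil p\rceil$, and at most $P$ if $p\ge P$. For every $P\ge4$ and
every $r$, some execution comes within $5$ time units of the first bound.
We deduce that $j$ threads joining a cyclic execution at arbitrary times
add between $0$ and $j$ failures per operation. The case $j=1$ contains
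the theorem of~\cite{ART15}.

The proof rests on the observation that every retry, successful or not,
contains exactly one successful CAS. Consequently, each operation has an
invariant, which we call its \emph{ticket}, and operations succeed in the
order of their tickets. Moreover, the number of successful CASs during a
parallel section can only grow from one parallel section to the next.

The same tools give three further results.
\begin{itemize}
\item If all threads start within $D$ time units, the limiting number $w$
of wasted retries per operation satisfies $w(w-1)\le D$, for any number
of threads. The order $\sqrt D$ is attained for suitable $P$ and $p$. For
$D<1$, we give $w$ explicitly in terms of the start times.
\item If the parallel sections have arbitrary sizes in $[0,p]$, the
execution need not become periodic. We still obtain a lower bound on the
throughput, and for $p\ge1$ it is the exact worst case.
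\item Programs that cycle through several retry loops on separate access
points, with constant sizes, also become periodic, wherever and whenever
the threads start. We characterize the possible numbers of failures.
Failures can persist in a loop that is not the longest one.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:ps}
defines the model. Section~\ref{sec:exec} proves the main theorem and its
consequences for throughput. Section~\ref{sec:ext} treats variable
parallel work and several retry loops.

\section{Related Work}\label{sec:rel}

Atalar \textit{et al.}~\cite{ART15} introduced the model, the cyclic
executions and the notion of wasted retry. Besides the theorem quoted
above, they determined the values of $f$ for which a cyclic execution
exists, and showed that it has at most $\lceil\sqrt P-1\rceil$ wasted
retries per operation. The positions that we use below are partial sums
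of their gaps, and Lemma~\ref{lem:build} is a variant of their criterion
for well-formed seeds. They also estimate the effect of hardware
conflicts. We do not revisit that part of their analysis.

In a later paper~\cite{ART16}, the same authors consider sections of
random size. They give an estimate based on mean values, and a Markov
chain analysis for exponentially distributed parallel work. These are
average-case predictions, whereas our bound for variable parallel work
holds for every sequence of sizes below a given maximum.

Alistarh \textit{et al.}~\cite{ACS} bound the latency of lock-free
algorithms under a stochastic scheduler that runs one thread per step.
Aksenov \textit{et al.}~\cite{AAK} predict the throughput of coarse-grained
locking with a queue lock, which itself imposes the order of service.
Bender \textit{et al.}~\cite{Bender} construct CAS registers with
logarithmic latency under a roughly synchronous stochastic scheduler.
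These works do not address the convergence of the deterministic retry loop.

Finally, the threads in a retry loop can be pictured as requests on a
circle, placed according to their phases and visited by a rotating server.
This picture comes from drum scheduling~\cite{SF} and continuous
polling~\cite{CG}, and it suggested measuring time with the successful
retries removed. Those works consider a fixed batch of requests or Poisson
arrivals, while here each success determines a later request.

\section{Problem Statement}\label{sec:ps}

\subsection{Running Program}

There are $P$ threads, numbered from $0$ to $P-1$, and one access point.
Thread $i$ begins its first retry at its \emph{start time} $a_i$, and we
let $t_0=\max_i a_i$. A retry that begins at time $t$ reads the access
point at $t$ and performs its CAS at $t+1$. It fails if and only if a
successful CAS occurs in $(t,t+1)$. After a failure, the thread begins a
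new retry at $t+1$. After a success, it is in the parallel section during
$[t+1,t+1+p)$ and begins a new retry at $t+1+p$.

An \emph{operation} is one pass through the retry loop. It consists of
failed retries followed by a success, or of infinitely many failed retries.
Since the outcome of a CAS depends only on earlier events, the start times
determine the execution. We denote by $C(t)$ the number of successful CASs
at times at most $t$. The throughput is $T=\liminf_{t\to\infty}C(t)/t$.

We assume $p>0$, since for $p=0$ the first thread keeps the access point
forever. We write
\[ p=q+r,\qquad q=\lceil p\rceil-1,\qquad 0<r\le1 . \]
This is the decomposition of~\cite{ART15}, except that an integer $p$ has
$r=1$ here and $r=0$ there.

\begin{remark}\label{rem:ties}
As in~\cite{ART15}, simultaneous events of different threads are ordered
by thread number. Formally, we replace $a_i$ by $a_i+i\varepsilon$, where
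$\varepsilon$ is a positive infinitesimal, and compare instants
lexicographically. All comparisons below use this order. The difference
between event times of two distinct threads is then never a real number.
In particular, it is never exactly $1$ or $p$. We omit the infinitesimals
in examples.
\end{remark}

\subsection{Examples and Issues}

Let $P=3$ and $p=1.3$. With start times $0$, $0.33$ and $0.66$, every
operation after the first three fails twice, and the period is $4.3$.
With start times $0$, $0.45$ and $0.6$, the successful retries begin at
\[ 0,\quad1.45,\quad2.6,\quad3.75,\quad4.9,\quad6.05,\quad7.2,\quad
8.3,\quad9.35,\quad10.5,\quad11.6,\ \dots \]
Threads $1$ and $2$ alternate while thread $0$ fails six times in a row.
Thread $0$ then succeeds in the retry that begins at $8.3$. Each later
operation fails once, and the period is $3.3$.

Thus the limit depends on the start times, and a thread can be overtaken
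repeatedly before the limit is reached. We have to show that the
overtaking always stops, and to bound how long it lasts.

\section{Execution from Arbitrary Start Times}\label{sec:exec}

We first introduce tickets and a monotone quantity
(Lemmas~\ref{lem:ticket} and~\ref{lem:mono}). Lemmas~\ref{lem:window}
and~\ref{lem:last} show that this quantity reaches its maximum shortly
after the last start, at the latest. Theorem~\ref{th:main} follows, and we
then turn to throughput.

\subsection{Setting}

\subsubsection{Notations and Definitions}

Let $S_0<S_1<\cdots$ be the times at which the successful retries begin.
The CAS of \emph{success $n$} occurs at $S_n+1$, and $S_0=\min_i a_i$.
Successful retries do not overlap, so $S_{n+1}\ge S_n+1$. The inequality
is strict by Remark~\ref{rem:ties} and because $p>0$. There are infinitely
many successes, since every failure is caused by a success that overlaps it.

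\begin{definition}[\cite{ART15}]
An execution is \emph{$(f,P)$-cyclic from time $t$} if, from $t$ on, it is
periodic with period $p+1+f$, and each thread performs one successful retry
and $f$ failed retries per period.
\end{definition}

\begin{definition}
The \emph{position} of success $n$ is $x_n=S_n-n$. The \emph{ticket} of an
operation that begins at time $a$ is $a-C(a)$.
\end{definition}

The positions are increasing. We also define
\[ B_n=\#\{j\ge n: S_j<S_n+p\},\qquad
   h_n=\#\{j<n: x_j>x_n-1\},\qquad u_n=S_n-h_n . \]
The indices counted by $h_n$ are $n-h_n,\dots,n-1$.

\subsubsection{Tickets}

\begin{lemma}\label{lem:ticket}
If a retry begins at $t$, then $C(t+1)=C(t)+1$. Moreover, consider an
operation that begins at $a$, with $\nu=C(a)$ and ticket $y=a-\nu$.
\begin{enumerate}
\item[(i)] If $j\ge\nu$ and the operation does not end with a success of
index less than $j$, then $y-1<x_j\le y$. In particular, $y<x_\nu+1$.
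\item[(ii)] If it ends with success $n$, then $x_n=y$ and it has failed
$n-\nu$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
The interval $(t,t+1]$ contains a successful CAS: either that of the retry
itself, or one that makes it fail. It cannot contain two.

By induction, the retry of the operation that begins at $a+e$, if there is
one, contains the CAS of success $j=\nu+e$. Hence
$a+e<S_j+1\le a+e+1$, which is $y-1<x_j\le y$. Equality holds when this
retry is the successful one.
\end{proof}

\begin{lemma}\label{lem:mono}
For every $n$, the following hold.
\begin{enumerate}
\item[(i)] $1\le B_n\le B_{n+1}\le\min(P,q+1)$.
\item[(ii)] The operation that follows success $n$ in the same thread has
ticket $x_n+p+1-B_n\ge x_n+r$.
\end{enumerate}
Moreover, $x_n\to\infty$ and every operation ends.
\end{lemma}
\begin{proof}
The operation that follows success $n$ begins at $A_n=S_n+1+p$. No $S_j$
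equals $S_n+p$: this follows from Remark~\ref{rem:ties} for the other
threads, and the thread of success $n$ begins no retry in $(S_n,A_n)$.
Therefore $C(A_n)=n+B_n$, which gives the value of the ticket. As
$A_{n+1}\ge A_n+1$, Lemma~\ref{lem:ticket} gives
$C(A_{n+1})\ge C(A_n)+1$, that is, $B_{n+1}\ge B_n$.

The successes counted by $B_n$ include success $n$ and belong to distinct
threads, so $1\le B_n\le P$. They are at least $1$ apart, so $B_n-1<p$ and
$B_n\le q+1$. This proves (i) and (ii).

The successive positions of one thread are thus at least $r$ apart. Since
there are finitely many threads, $x_n\to\infty$. By
Lemma~\ref{lem:ticket}(i), an operation that never ends would bound the
positions.
\end{proof}

We set
\[ M=\max_n B_n,\qquad m=\min\{n:B_n=M\},\qquad f=P-M,\qquad W=p+1-M . \]
Then $W\ge r$, and the two lemmas show that the thread of success $n$ has
its next success at a position
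\begin{equation}\label{eq:jump}
\text{equal to }x_n+W\ \text{ if }n\ge m,\qquad
\text{at least }x_n+W+1\ \text{ if }n<m .
\end{equation}

\begin{remark}\label{rem:M}
Suppose that $b\ge1$ threads are in the parallel section at time $t$, and
let $n$ be the earliest of the $b$ successes that brought them there. Then
$S_n<t$ and $B_n\ge b$. Conversely, the $B_n$ threads counted by $B_n$ are
all in the parallel section when the last of them enters it. Hence $M$ is
the largest number of threads that are ever in the parallel section
together.
\end{remark}

\begin{lemma}\label{lem:window}
Every operation that begins before $u_n$ ends with a success of index less
than $n$. At time $u_n-1$, at most $h_n$ threads are in the retry loop. If
$t_0<u_n$, then at most $h_n$ threads are outside the parallel section at
that time, including those that have not started.
\end{lemma}
\begin{proof}
Consider an operation, with $a$, $\nu$, $y$ as in Lemma~\ref{lem:ticket},
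that does not end with an index less than $n$. If $\nu>n$, then
$a>S_n\ge u_n$. Otherwise, Lemma~\ref{lem:ticket}(i) with $j=\nu$ and $j=n$
gives $x_\nu>y-1\ge x_n-1$. Hence $\nu\ge n-h_n$, and
$a=y+\nu\ge x_n+n-h_n=u_n$. This proves the first claim.

For $j<n-h_n$ we have $S_j+1=x_j+j+1\le x_n-1+n-h_n=u_n-1$. So an
operation that begins before $u_n$ and has not ended by time $u_n-1$ ends
with one of the successes $n-h_n,\dots,n-1$. Each thread that is in the
retry loop at time $u_n-1$ has such an operation. If $t_0<u_n$, so does
each thread that has not started.
\end{proof}

The proofs of Lemmas~\ref{lem:ticket} and~\ref{lem:window} use nothing
about what a thread does between two operations, and only need the
positions to be non-decreasing. They remain valid in Section~\ref{sec:ext}.

\subsection{Cyclic Executions}

\begin{lemma}\label{lem:last}
We have $x_{m+M-1}<x_m+W$, and the successes $m-h_m,\dots,m+M-1$ belong to
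distinct threads. Moreover, $h_m\le f$ and $u_m\le t_0$. In particular,
$S_m\le t_0+f\le t_0+P-1$.
\end{lemma}
\begin{proof}
The first inequality is a rewriting of $S_{m+M-1}<S_m+p$. Let
$m-h_m\le j\le m+M-1$. By~\eqref{eq:jump}, the next position of the thread
of success $j$ is at least $x_j+W+1>x_m+W$ if $j<m$, and at least $x_m+W$
if $j\ge m$. In both cases it exceeds $x_{m+M-1}$. These $h_m+M$ successes
therefore belong to distinct threads, and $h_m\le P-M=f$.

Suppose that $t_0<u_m$. By Lemma~\ref{lem:window}, at least $P-h_m\ge M$
threads are in the parallel section at time $u_m-1<S_m$.
Remark~\ref{rem:M} gives $n<m$ with $B_n\ge M$, which contradicts the
definition of $m$.
\end{proof}

We call success $n$ \emph{regular} if the next success of the same thread
is success $n+P$ and $S_{n+P}=S_n+p+1+f$. The thread then fails exactly $f$
times in between.

\begin{theorem}\label{th:main}
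Let $p>0$ and let the start times be arbitrary. With $f=P-M$ and
$W=p+1-M$ as above, put
\[ \Pi=p+1+f,\qquad c=\lceil1/W\rceil\le\lceil1/r\rceil,\qquad
   t_1=t_0+(P-1)c+1 . \]
\begin{enumerate}
\item[(i)] If $n$ is the last index with $S_n\le t_0+P-1$, then $f=P-B_n$.
\item[(ii)] Every success that begins at or after $t_1$ is regular.
\item[(iii)] The execution is $(f,P)$-cyclic from time $t_1+\Pi$, and
$T=P/\Pi$.
\end{enumerate}
If $p\ge P$ or $p$ is an integer, then $t_1=t_0+P$.
\end{theorem}
\begin{proof}
In (i), Lemma~\ref{lem:last} gives $n\ge m$, so $B_n=M$. The last sentence
holds because $W\ge\max(r,p+1-P)$. We now prove (ii) and (iii). Note that
$\Pi=W+P$.

Let $z_i$ be the position of the first success of thread $i$ with index at
least $m$. By~\eqref{eq:jump}, the positions of index at least $m$ form
the $P$ progressions $z_i+kW$, $k\ge0$. Let $z=\max_i z_i$, attained by
thread $\theta$, and let $N$ be such that $x_N=z$. Each progression has
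exactly one point in $(z-W,z]$. These points are the positions of the
successes $N-P+1,\dots,N$, and in particular $N-P+1\ge m$.

Let $n\ge N-P+1$. Then $x_n+W>z$, so $[x_n,x_n+W)$ contains exactly one
point of each progression. Hence $x_{n+P}=x_n+W$, this position belongs to
the thread of success $n$, and $S_{n+P}=S_n+\Pi$. All these successes are
thus regular. Every thread has begun one of them by time $S_N$, so the
execution is $(f,P)$-cyclic from $S_N$. With $n_0=N-P$, it remains to show
\begin{equation}\label{eq:goal}
S_N-\Pi<t_1,\qquad\text{and}\qquad S_{n_0}<t_1\ \text{ if }n_0\ge0 .
\end{equation}

If $n_0=m-1$, then $S_N<S_{m+P}=S_m+\Pi$, and~\eqref{eq:goal} follows from
$S_m\le t_0+P-1$. Assume now that $n_0\ge m$. Then $x_{n_0}\le z-W$, so
\[ S_{n_0}\le z-W+n_0=S_N-\Pi , \]
and it suffices to prove $z-W+n_0<t_1$. Consider the operation of $\theta$
with ticket $z$. Let $a$ be the time at which it begins, and $\nu=C(a)$.
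Since the positions of a thread are at least $W$ apart, a thread has at
most $c$ positions in a half-open interval of length $1$.

\emph{Case 1: this is the first operation of $\theta$.} Then
$z+\nu=a\le t_0$. The successes $\nu,\dots,n_0$, if any, belong to other
threads, and their positions lie in $(z-1,z]$ by
Lemma~\ref{lem:ticket}(i). Hence $n_0-\nu<(P-1)c$, and
$z-W+n_0<t_0+(P-1)c$.

\emph{Case 2: the operation follows a success $j<m$.} Then
$\nu=j+B_j\le m+M-1$. Lemmas~\ref{lem:ticket} and~\ref{lem:last} give
$z<x_\nu+1<x_m+W+1$, so that
\[ x_{n_0}\le z-W<x_m+1 . \]
We count the successes $m-h_m,\dots,n_0$ thread by thread. A thread with no
success among $m-h_m,\dots,m-1$ contributes at most $c$, since the positions
concerned lie in $[x_m,x_m+1)$. Any other thread has exactly one success
among $m-h_m,\dots,m-1$, by Lemma~\ref{lem:last}. By~\eqref{eq:jump}, its
remaining positions in the count lie in $(x_m+W,x_m+1)$. If there are $k$ of
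them, then $kW<1$, so $k\le c-1$. This thread also contributes at most $c$.
Finally, $\theta$ contributes at most one, since $z>x_{n_0}$. Therefore
$n_0-(m-h_m)\le(P-1)c$, and
\[ z-W+n_0<x_m+1+m-h_m+(P-1)c=u_m+1+(P-1)c\le t_1 . \qedhere\]
\end{proof}

The bound in (ii) is optimal up to an additive constant, as a function of
$P$ and $r$.

\begin{theorem}\label{th:slow}
Let $P\ge4$, $0<r\le1$ and $p=P-2+r$. There are start times for which a
success that is not regular begins after $t_0+(P-1)\lceil1/r\rceil-4$.
\end{theorem}
\begin{proof}
Let $c=\lceil1/r\rceil$. Choose $\delta>0$ with $2\delta<r$ and
$(c-1)r+2\delta<1$, and numbers
\[ z_0=-\delta,\qquad 0=z_1<\dots<z_{P-3}<\delta,\qquad
   r-\delta<z_{P-2}<z_{P-1}<r . \]
Let $a_0=z_0$ and $a_i=z_i+1$ for $i\ge1$. Then $t_0<2$, and $C(a_i)=1$ for
$i\ge1$. So the first ticket of thread $i$ is $z_i$, for every $i$.

All later tickets are at least $x_0+r=r-\delta$. Hence $x_j=z_j$ for
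$j\le P-3$, and $x_{P-2}\ge x_0+r$. It follows that $B_0=P-2$, and that the
second ticket of thread $0$ is $1+r-\delta$. The tickets that follow the
other successes are at least $x_1+r=r$. Thus $x_{P-1}=z_{P-1}<x_1+r$, and
$B_1=P-1=q+1$. Consequently $m=1$ and $W=r$, and thread $i\ge1$ has the
positions $z_i+kr$, $k\ge0$.

Let $n$ be the success at position $z_{P-3}+(c-1)r<1-\delta$. The next
success of its thread comes before the second success of thread $0$, so it
has index $n+P-1$. Success $n$ is therefore not regular. The number of
positions up to $x_n$ is $1+(P-3)c+2(c-1)$, which gives $n=(P-1)c-2$.
Finally, $S_n\ge n>t_0+(P-1)c-4$.
\end{proof}

We can now extend Theorem~2 of~\cite{ART15} to any number of new threads.

\begin{corollary}\label{cor:join}
Let $p>0$. If $j$ threads join an $(f,P)$-cyclic execution at arbitrary
times, the execution becomes $(f',P+j)$-cyclic with $f\le f'\le f+j$.
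\end{corollary}
\begin{proof}
Let $t_0$ be the last start time of the old threads, and let
$b_1<\dots<b_j$ be the start times of the new ones. Delaying all new
threads by a multiple of the period only translates the execution from
$b_1$ on. We may therefore assume $b_1\ge t_0+p+f$.

Let $E_i$ be the execution with the first $i$ new threads, and let $M_i$
and $f_i=P+i-M_i$ be its parameters in Theorem~\ref{th:main}. We have
$f_0=f$. The successes that begin before $b_1$ are the same in all $E_i$.
By Lemma~\ref{lem:last}, the maximum $M_0$ is attained by such successes.
Hence $M_j\ge M_0$ and $f_j\le f+j$.

Suppose that $f_k<f$ for some $k$, and take $k$ minimal. In $E_k$, consider
the index $m$ and the time $t=u_m-1$. Since $M_k>M_0$, we have
$S_m+p>b_1$. Lemma~\ref{lem:last} gives $t<b_k$ and
\[ t\ge S_m-f_k-1\ge S_m-f>t_0 . \]
Let $i<k$ be the number of new threads that have started by time $t$. Up to
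that time, $E_k$ coincides with $E_i$. At most $M_i$ of the $P+i$ started
threads are in the parallel section at time $t$, so at least $f_i\ge f$ are
in the retry loop. But Lemma~\ref{lem:window} allows at most
$h_m\le f_k<f$, a contradiction.
\end{proof}

\subsection{Throughput Bounds}

Following~\cite{ART15}, let
\[ f^-=\max(0,P-1-q),\qquad
   f^+=\max\{k\in\mathbb Z_{\ge0}: k(p+1+k-P)<P\} . \]
Note that $f^+\le P-1$. The number of \emph{wasted retries} per operation
in the limit is $w=f-f^-$. We first record a way of building executions,
adapted from Theorem~1 and Lemma~9 of~\cite{ART15}.

\begin{lemma}\label{lem:build}
Let $k$ be an integer with $0\le k\le P-1$. Let $(z_n)_{n\in\mathbb Z}$ be an
increasing real sequence with $z_{n+P}=z_n+p+1+k-P$ and $z_n-z_{n-k}<1$ for
all $n$. For $0\le i<P$, choose an integer $\nu_i$ with $0\le\nu_i\le i$ and
$z_i-z_{\nu_i}<1$. Then the start times $a_i=z_i+\nu_i$ lead to $f=k$.
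\end{lemma}
\begin{proof}
Consider the schedule in which thread $n\bmod P$ begins success $n$ at
$z_n+n$, for $n\ge0$. These successes are disjoint. The operation that ends
with success $n$ begins at $z_n+\nu_n$ if $n<P$, and at
$z_{n-P}+n-P+1+p=z_n+n-k$ otherwise. Each of its other retries thus begins
at a time $z_n+j$, with $j\ge0$ and $0<z_n-z_j<1$. Such a retry has the
successful CAS at $z_j+j+1$ in its interior. The schedule obeys the rule for
failures, so it is the execution.
\end{proof}

By Theorem~\ref{th:main}, the bounds that~\cite{ART15} proves for cyclic
executions apply to all executions.

\begin{corollary}\label{cor:range}
As the start times vary, $f$ takes exactly the values $f^-,\dots,f^+$. In
particular, every execution satisfies
$P/(p+1+f^+)\le T\le P/(p+1+f^-)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:mono}(i) gives $f\ge f^-$. For large $n$, success $n$ ends an
operation with $f$ failures, so $x_n-x_{n-f}<1$ by Lemma~\ref{lem:ticket}.
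Summing over $P$ consecutive indices gives $fW<P$, hence $f\le f^+$.
Conversely, for $f^-\le k\le f^+$, apply Lemma~\ref{lem:build} with
$z_n=n(p+1+k-P)/P$ and $\nu_i=i$.
\end{proof}

The two extremes can differ by about $\sqrt P$ retries. We show next that
so many retries are wasted only if the start times are widely spread.

\begin{theorem}\label{th:spread}
Let $D=\max_i a_i-\min_i a_i$. Then $w(w-1)\le D$, and so $w\le\sqrt D+1$.
Conversely, let $k\ge1$ be an integer, $P\ge k^2+k+1$ and $P-1<p\le P$.
Then there are start times with $D<(k+1)^2$ and $w=k$.
\end{theorem}
\begin{proof}
Let $\ell=q+1-M=W-r$. As $f-\ell=P-1-q$, we have $w=\min(f,\ell)$. We may
assume $w\ge2$. Let $\nu=C(t_0)$. The successful CASs are at least $1$ apart
and the first occurs at $\min_i a_i+1$, so $\nu\le D$.

By Lemma~\ref{lem:ticket}(i), the first ticket of every thread is less than
$x_\nu+1$. For the thread that starts last, this reads $t_0<x_\nu+1+\nu$. The
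operations that follow successes of index at least $\nu$ have tickets at
least $x_\nu+W$. Hence each position in $J=(x_\nu+1,x_\nu+W)$ is the ticket
of an operation that follows a success of index less than $\nu$. So $J$
contains at most $\nu$ positions.

Let $v\ge x_\nu+1$, and let $n$ be the first index with $x_n\ge v$. Then
$n-h_n>\nu$, and $u_n=x_n+n-h_n>t_0$. Lemma~\ref{lem:window} and
Remark~\ref{rem:M} give $h_n\ge P-M=f$. Thus $(v-1,v)$ contains at least $f$
positions. Taking $v=x_\nu+2,\dots,x_\nu+\ell$ gives $\ell-1$ disjoint
subintervals of $J$. Therefore
\[ w(w-1)\le f(\ell-1)\le\nu\le D . \]

For the converse, note that $q=P-1$ and $f^-=0$. Put $K=k^2+k+1$ and
$z_i=i(k+r)/K$ for $0\le i<K$. Choose the remaining values so that
$z_{K-1}<\dots<z_{P-1}<k+r$, and extend the sequence by $z_{n+P}=z_n+k+r$.
Consecutive terms differ by at most $(k+1)/K<1/k$. Lemma~\ref{lem:build}
applies with $\nu_i=\min(i,K-1)$. It gives $w=k$ and
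$D=z_{P-1}+K-1<(k+1)^2$.
\end{proof}

When all threads start within one retry, the limit can be read directly
from the start times.

\begin{corollary}
Assume $D<1$. If $p>P$, then $f=0$. If $p\le P$, then $w=0$ when some $q+1$
start times lie in an interval of length less than $r$, and $w=1$ otherwise.
\end{corollary}
\begin{proof}
We have $C(a_i)=0$, so the first position of thread $i$ is $a_i$. If $p>P$,
then $S_{P-1}\le t_0+P-1<S_0+p$, hence $M=P$.

Let $p\le P$. Then $w=0$ if and only if $M=q+1$, that is, if and only if some
$q+1$ positions lie in an interval of length less than $r$. The condition on
the start times is therefore sufficient. Conversely, let $M=q+1$.
Lemma~\ref{lem:last} gives $x_0+m-h_m\le u_m\le t_0<x_0+1$, so $m=h_m$. By
the same lemma, the successes $0,\dots,m+q$ belong to distinct threads. Their
positions are thus start times, and $x_{m+q}-x_m<r$. Finally, $w\le1$ by
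Theorem~\ref{th:spread}.
\end{proof}

\section{Variable Parallel Work and Several Retry Loops}\label{sec:ext}

\subsection{Variable Parallel Work}

The size of the parallel section has to be common to the threads for
Theorem~\ref{th:main} to hold. Take two threads with sizes $p_0$ and $p_1$
such that $1,p_0,p_1$ are linearly independent over the rationals. A period
would equal both $k_0p_0+l_0$ and $k_1p_1+l_1$, for non-negative integers
with $k_0+k_1\ge1$, which is impossible. Nevertheless, the throughput can be
bounded without periodicity. We keep retries of size $1$, and $f^+$ is
defined from $P$ and $p$ as before.

\begin{theorem}\label{th:var}
Let $p>0$. If the start times are arbitrary and each parallel section has an
arbitrary size in $[0,p]$, then
\[ T\ \ge\ \min\left(\frac{P}{p+1+f^+},\ \frac{f^++1}{f^++2}\right). \]
If $p\ge1$, the right-hand side is the infimum of $T$ over these executions.
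It is already the infimum over those whose parallel sections all have the
same size.
\end{theorem}
\begin{proof}
Let $k=f^+$, and let $\sigma$ be the inverse of the right-hand side. Take
$n\ge P$ with $S_n>t_0+k$. If $h_n\ge k+1$, then $x_{n-k-1}>x_n-1$, so
\[ S_n-S_{n-k-1}<k+2\le\sigma(k+1). \]
Otherwise $u_n\ge S_n-k>t_0$. Suppose that $u_n>S_{n-P}+1+p$. Then the $P$
first operations of the threads, and the operations that follow the
successes $0,\dots,n-P$, all begin before $u_n$. By Lemma~\ref{lem:window},
these $n+1$ operations end with successes of index less than $n$, which is
impossible. Hence $u_n\le S_{n-P}+1+p$, and
\[ S_n-S_{n-P}\le p+1+k\le\sigma P . \]
In both cases, $S_n-\sigma n$ is at most an earlier term of the same
sequence. This sequence is thus bounded above, and $T\ge1/\sigma$.

Let $p\ge1$. By Corollary~\ref{cor:range}, the first term of the minimum is
attained with the constant size $p$. If $f^+=P-1$, this term is the minimum.
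Otherwise, let $g=f^++1\le P-1$, choose $0<V<P/g$, and put $p'=V+P-1-g$. Then
$p'>0$, and $p'<p$ because $g(p+1+g-P)\ge P$. We apply Lemma~\ref{lem:build}
with size $p'$, $z_n=nV/P$ and $\nu_i=i$. It gives an execution with $g$
failures per operation and throughput $P/(P+V)$. This tends to $g/(g+1)$ as
$V$ tends to $P/g$.
\end{proof}

\subsection{Several Retry Loops}

\subsubsection{Problem Formulation}

Each thread now cycles through $R\ge2$ retry loops with separate access
points. The retries of loop $s$ have constant size $\lambda_s>0$, and this
loop is followed by a parallel section of constant size $p_s\ge0$. Each
thread starts at an arbitrary time, at the entrance of an arbitrary loop.

In~\cite{ART15}, such a program is reduced to its longest loop. The
reduction lets all threads begin with that loop and treats the loops before
it as initialization. It does not cover interference between this
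initialization and the later passes of other threads, and such interference
can have a permanent effect.

For example, take two loops with retries of sizes $9$ and $10$, and parallel
sections of size $2$. Start two threads in the shorter loop, at times $0$
and $16$. They return to it at times $23$ and $39$, where they fail once
because of the CASs at times $25$ and $41$. This pattern repeats with period
$32$. The longer loop never fails, while the shorter one fails on every pass
after the first. The reduced program, with retries of size $10$ and parallel
sections of size $13$, only has the periods $23$ and $33$.

\subsubsection{Convergence}

We first look at a single loop whose entries are spaced apart.

\begin{lemma}\label{lem:open}
Consider a retry loop with retries of size $\lambda$, whose operations begin
at times $A_0<A_1<\cdots$. If $A_{n+1}-A_n>\lambda$ for all large $n$, then
all but finitely many operations end, and do so after the same number of
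failures.
\end{lemma}
\begin{proof}
Rescale so that $\lambda=1$. The integer $n-C(A_n)\ge0$ counts the earlier
operations that have not ended by time $A_n$. By Lemma~\ref{lem:ticket}, it
is non-increasing for large $n$. There are thus $d$ and $n_0$ such that, for
$n\ge n_0$, it equals $d$ and the tickets $A_n-n+d$ are strictly increasing.
In particular, the number $e$ of operations that never end is at most $d$.

Let $n\ge n_0$ exceed the indices of these $e$ operations, and be so large
that all other operations of index less than $n_0$ have ended by time $A_n$.
By Lemma~\ref{lem:ticket}(ii), the operations of index at least $n_0$ that
end do so in the order of their indices. So exactly $n-e$ successes precede
that of operation $n$. This operation fails $n-e-C(A_n)=d-e$ times.
\end{proof}

\begin{theorem}\label{th:several}
For all start times and starting loops, every operation ends. There are
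integers $f_1,\dots,f_R\ge0$ such that all but finitely many operations in
loop $s$ fail exactly $f_s$ times. The execution thus becomes periodic, with
period
\[ \Pi=\sum_{s=1}^R\bigl(p_s+(1+f_s)\lambda_s\bigr), \]
and each thread passes through each loop once per period. A vector
$(f_1,\dots,f_R)$ of non-negative integers occurs for some start times and
starting loops if and only if, for every $s$,
\begin{equation}\label{eq:several}
\Pi>P\lambda_s\qquad\text{and}\qquad f_s(\Pi-P\lambda_s)<P\lambda_s .
\end{equation}
\end{theorem}
\begin{proof}
Renumber the loops cyclically so that $\lambda_1$ is maximal. There are
infinitely many successes, so some thread passes through every loop
infinitely often. Let $X$ be the set of times of the successful CASs in loop
$1$. Its points are more than $\lambda_1$ apart, by Remark~\ref{rem:ties} for
distinct threads, and because $R\ge2$ for a single thread.

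Call a loop \emph{paced} if all but finitely many of its operations begin in
one fixed translate of $X$. Loop $2$ is paced, since its operations begin in
$X+p_1$, except for those with which a thread starts. If loop $s$ is paced,
then Lemma~\ref{lem:open} applies to it and defines $f_s$. With finitely many
exceptions, a thread that enters loop $s$ then enters the next loop
$(1+f_s)\lambda_s+p_s$ time units later. The next loop is therefore paced.
Going round the cycle, we obtain $f_2,\dots,f_R$ and finally $f_1$.

Let $P'\ge1$ be the number of threads all of whose operations end. Each of
them eventually has period $\Pi$, so every loop eventually has $P'$ successes
per period. The spacing of $X$ gives $\Pi>P'\lambda_1\ge P'\lambda_s$. In
loop $s$, with $\lambda_s$ as the unit of time, the positions increase by the
positive real number $\Pi/\lambda_s-P'$ per period. They tend to infinity, so
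every operation ends by Lemma~\ref{lem:ticket}(i). Hence $P'=P$. In the same
unit, $x_n-x_{n-f_s}<1$ for large $n$. Summing over $P$ consecutive indices
gives $f_s(\Pi/\lambda_s-P)<P$, which completes~\eqref{eq:several}.

Conversely, assume~\eqref{eq:several}. Take a schedule of one thread on the
whole time axis, with $f_s$ failures in every pass through loop $s$. Let
thread $i$ follow it with delay $i\Pi/P$. In loop $s$, the successes begin
$\Pi/P>\lambda_s$ apart, so they are disjoint. If one begins at $S$, the
failed retries before it are $(S-e\lambda_s,S-(e-1)\lambda_s)$ for
$1\le e\le f_s$. Since $0<e(\Pi/P-\lambda_s)<\lambda_s$, each of them contains
the successful CAS at $S-e\Pi/P+\lambda_s$. The schedule thus obeys the rule
for failures.

Choose a time $t$ at which no event occurs. Start each thread with its first
retry that either begins after $t$, or is successful and ends after $t$. All
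successful CASs after $t$ are kept, and every failed retry that is kept begins
after $t$. The rule for failures still holds, so we obtain an execution with
the prescribed vector.
\end{proof}

\section{Conclusion}

Without hardware conflicts, a retry loop with constant retry size and
constant positive parallel work becomes cyclic from any start times. The
limit is determined by the peak occupancy of the parallel section, and the
worst-case time until the successes repeat is known up to an additive
constant in terms of $P$ and $r$. The assumption of spaced start times can
therefore be dropped from the analysis of logical conflicts in~\cite{ART15}.
The same method bounds the wasted retries by the spread of the start times,
bounds the throughput under variable parallel work, and proves convergence
for several independent loops.

Two questions remain open. Theorem~\ref{th:several} gives no bound on the
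length of the transient. Also, our proofs use that all retries of a loop have
the same size, so they do not apply when the serialization of CASs delays
retries unequally.

\end{document}
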